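\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\law}{\mathscr{P}}
\newcommand{\bG}{\overline{G}}
\newcommand{\bF}{\overline{\Phi}}
\newcommand{\df}{\stackrel{\rm def}{=}}
\newcommand{\fin}{\hfill\ensuremath{\triangleright}}

\begin{document}
\title{About a short proof of ergodicity and polynomial convergence for generalized Markov modulated Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finitely many dependent flows of events. The intensity of each flow lies between two functions $\varphi\le Q$ of the time since its last event. Here $Q$ is locally integrable, $\varphi$ is a.e.\ positive beyond some point, and the distribution with intensity $\varphi$ has a finite moment of order $k>1$. Atoms are allowed. We give a short self-contained proof of Zverkina's theorem that the vector of elapsed times is ergodic and, from every initial state, converges in total variation at the rate $t^{-(k-1)}$. The constant is given by a closed formula. The proof uses no regeneration, coupling epoch or Lyapunov function.

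\smallskip
\noindent{\bf keywords:} Markov modulated Poisson process, Convergence rate, Explicit upper bounds, Lorden's inequality, Markov--Dobrushin condition.
\end{abstract}

\section{Introduction}

In a Markov modulated Poisson process, an auxiliary Markov chain sets the current intensity of a flow of events. Zverkina \cite{Z} studied a generalization suited to queueing and reliability models with non-exponential times. In it, $m$ flows modulate each other. The state $X_t=(X_t^{(1)},\ldots,X_t^{(m)})$ lists their \emph{ages}, i.e.\ the times since their last events, and flow $i$ has an intensity $\lambda_i(X_t)$ with
$$
\varphi(x_i)\le\lambda_i(x)\le Q(x_i).
$$

Let $Q$ be locally integrable, let $\varphi$ be a.e.\ positive beyond some point, and let the distribution with intensity $\varphi$ have a finite moment of order $k\ge2$. The main result of \cite[Sections 4.1--4.2]{Z} is that $X_t$ is then ergodic, and that for $0<N\le k-1$ its distribution is within $K/t^N$ of the stationary one in total variation. The constant $K$ can be computed from the data and the initial state.

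We prove this result by an elementary argument (Theorem \ref{main}), for every $k>1$, every initial state, and intensities that may contain atoms. The idea is as follows. Whatever the initial state, the age of a flow that has had one event obeys a uniform tail bound. So in a time step of length $L$ the distance between the distributions of $X_t$ and $X_{t+s}$ shrinks by a fixed factor, up to an error caused by flows that stay silent. This error is $O(L^{-N})$, uniformly in $t$ and $s$. Taking $L$ proportional to $t$ gives the existence of the limit and the rate together.

\section{Preliminary considerations}

\subsection{About the known methods}

The argument of \cite{Z} is presented there as a scheme. It starts from a generalization \cite{KZ1} of Lorden's inequality \cite{Lor}. Ergodicity is derived from an auxiliary regenerative process in which all flows renew at one instant. For the rate, a successful coupling is built from repeated trials at random times. The moments of the coupling epoch are then estimated and integrated over the stationary distribution, which needs its own estimate. The later papers \cite{Z2,Z3} follow this scheme. In \cite{KZ2}, for general dependent periods, the total variation bound is conditional on a domination hypothesis and on the existence of a stationary version and a trial coupling. We use none of these results, and we make no claim about the auxiliary regenerative process.

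Another route to polynomial rates goes through Lyapunov functions; see \cite{VZ} for a queueing model and \cite{DFG,CM} for general theorems. It requires a drift inequality for the model and a subgeometric Harris theorem. For one flow whose intensity is bounded above and, at large ages, bounded away from zero, Doeblin's argument alone suffices \cite{Gab}. Our proof keeps close to that simplest case.

Its ingredients have the following sources. Lemma \ref{dob} is a local form of the Markov--Dobrushin inequality \cite{Dob}. Lemma \ref{lor} combines two textbook devices \cite[Ch.~V]{Asm}: a bound for the renewal measure of a unit interval, and decomposition at the last renewal, which is also the starting point of \cite{KZ1}. Contraction with an additive error appears in the work of Ca\~nizo and Mischler \cite[Section 3]{CM}, where the error is a weighted norm; this is the closest model for Lemma \ref{step}. Related ideas are weak Poincar\'e inequalities \cite{RW} and Doeblin bounds with a defect in kinetic theory \cite{JK}. The simplification here comes from taking as the error the probability of a silent flow. It is bounded in advance for all times, so one scalar inequality closes the proof.

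\subsection{The Markov--Dobrushin inequality}

For finite measures put $\|\beta-\beta'\|\df\sup_B|\beta(B)-\beta'(B)|$. If both have mass $d$, this distance is at most $d$.

\begin{lemma}\label{dob}
Let $P$ be a Markov kernel, $\varkappa>0$, and $\|P(y,\cdot)-P(y',\cdot)\|\le1-\varkappa$ for all $y,y'$ in a measurable set $C$. If the measures $\beta,\beta'$ have mass $d$ and $\beta(C),\beta'(C)\ge b$, then
$\|\beta P-\beta'P\|\le d-\varkappa b$. \fin
\end{lemma}

\begin{proof}
We may assume $b>0$. Take measures $\alpha\le\beta$ and $\alpha'\le\beta'$ of mass $b$ carried by $C$. Then
$$
\|\alpha P-\alpha'P\|\le\frac1b\iint\|P(y,\cdot)-P(y',\cdot)\|\,\alpha(dy)\,\alpha'(dy')\le(1-\varkappa)b .
$$
The remainders $(\beta-\alpha)P$ and $(\beta'-\alpha')P$ have mass $d-b$, so they contribute at most $d-b$.
\end{proof}

\section{An inequality of Lorden's type}

\subsection{About generalized intensities}

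As in \cite{Z}, an intensity may contain $\delta$-functions. Let $J\subset(0,\infty)$ be the countable set of ages where $Q$ has them, and let $\nu$ be Lebesgue measure plus the counting measure on $J$. We write every intensity as an ordinary function, to be integrated against $\nu$. Thus a value $\ell$ at $a\in J$ means that a period which reaches age $a$ ends there with probability $1-e^{-\ell}$ (cf.\ \cite[Section 4.1]{KZ2}). For ordinary intensities, $\nu(da)=da$.

\subsection{Notation and assumptions}

Let $\varphi,Q$ on $[0,\infty)$ and $\lambda_1,\ldots,\lambda_m$ on $[0,\infty)^m$ be non-negative Borel functions. Put
$$
\bF(s)\df\exp\Big(-\int_{(0,s]}\varphi\,d\nu\Big),\qquad
\bG(s)\df\exp\Big(-\int_{(0,s]}Q\,d\nu\Big),
$$
and let $\zeta$ be a random variable with $\PP\{\zeta>s\}=\bF(s)$.

\medskip
\noindent{\bf Assumptions}
{\it
\begin{enumerate}
\item $\varphi(x_i)\le\lambda_i(x)\le Q(x_i)$ for all $i$ and $x$.
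\item $\int_{(0,s]}Q\,d\nu<\infty$ for all $s$; hence $\bF(s)\ge\bG(s)>0$.
\item $\E\zeta^k<\infty$ for some real $k>1$.
\item $\varphi>0$ Lebesgue-a.e.\ on $(T,\infty)$, for some $T\ge0$. \fin
\end{enumerate}}

These are contained in Assumptions 1--6 of \cite{Z}, where the intensity is written as $\lambda_i=\varphi+\mu_i$. We realize the process by the usual Poisson embedding (see, e.g., \cite{BM}).

\begin{definition}[Generalized Markov modulated Poisson process]\label{proc}
Take independent Poisson point processes $\Pi_{i,n}$, $1\le i\le m$, $n\ge0$, on $(0,\infty)^2$ with mean measure $\nu(da)\,dz$. Start from $X_0=x$ with each flow in its period number $0$. All ages grow at unit speed. Period $n$ of flow $i$ ends at the first time $t$ after its beginning at which $\Pi_{i,n}$ has a point $(a,z)$ with $a=X^{(i)}_{t-}$ and $z\le\lambda_i(X_{t-})$. The flow then \emph{renews}: its age drops to $0$ and its next period begins. \fin
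\end{definition}

Only points under the graph of $Q$ matter, and each $\Pi_{i,n}$ has finitely many of them over any bounded range of ages. Fix a flow $i$ and let $S_1<S_2<\cdots$ be its renewal times. Let $\chi_n$ and $\zeta_n$ be the smallest abscissas of points of $\Pi_{i,n}$ under the graphs of $Q$ and of $\varphi$. They have the tails $\bG$ and $\bF$, and for $n\ge1$
\begin{equation}\label{sand}
\chi_n\le S_{n+1}-S_n\le\zeta_n,\qquad (\chi_n,\zeta_n)\text{ is independent of }S_n,
\end{equation}
because $\Pi_{i,n}$ is not used up to time $S_n$. In the same way, $\PP_x\{S_1>u\}\le\bF(x_i+u)/\bF(x_i)$. The $\chi_n$ are positive and i.i.d., so renewals do not accumulate. Thus $X_t$ is a piecewise linear Markov process defined for all $t\ge0$. We denote its transition kernels by $P_t$.

From a state $y$, the probability of no renewal in $(0,s]$ is the Poisson void probability
\begin{equation}\label{void}
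p(y,s)=\exp\Big(-\sum_{i=1}^m\int_{(y_i,\,y_i+s]}\lambda_i\big(y+(a-y_i)\mathbf 1\big)\,\nu(da)\Big),\qquad \mathbf 1=(1,\ldots,1).
\end{equation}
Outside a countable set of times $s$, the first renewal falls in $ds$ and belongs to flow $i$ alone with probability $\lambda_i(y+s\mathbf 1)\,p(y,s)\,ds$.

\subsection{The probability of a long silence}

Put $R(u)\df\E\big[(\zeta+1);\ \zeta>u\big]$. Note that $R(u)\to0$ as $u\to\infty$.

\begin{lemma}\label{lor}
Under Assumptions 1--3, for every initial state $x$, every flow $i$ and all $t,u\ge0$,
$$
\PP_x\{\text{flow $i$ renews in $(0,t]$ but not in $(t,t+u]$}\}\le R(u)/\bG(1). \eqno{\triangleright}
$$
\end{lemma}

\begin{proof}
For an interval $I$ of length $1$, the events $\{S_n\in I,\ \chi_n>1\}$, $n\ge1$, are disjoint. By (\ref{sand}), $\sum_n\PP_x\{S_n\in I\}\le1/\bG(1)$. On the event in the lemma, the last renewal up to time $t$ lies in $(t-j-1,t-j]$ for some integer $j\ge0$, and it opens a period longer than $u+j$. So the probability is at most
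$$
\sum_{j\ge0}\sum_{n\ge1}\PP_x\{S_n\in(t-j-1,t-j]\}\,\bF(u+j)
\le\frac1{\bG(1)}\sum_{j\ge0}\PP\{\zeta>u+j\}\le\frac{R(u)}{\bG(1)} .
$$
\end{proof}

\section{Convergence of the generalized Markov modulated Poisson process}

Put $h\df2T+3$. Choose $\Theta>0$ and then $c\in(0,1]$ so that
\begin{equation}\label{const}
mR(\Theta)\le\tfrac12\,\bG(1),\qquad
\mathrm{Leb}\{a\in(0,\Theta+h):\ \varphi(a)<c\}\le T+1 .
\end{equation}
For example, $\Theta=\big(2m\,\E(\zeta+1)^k/\bG(1)\big)^{1/(k-1)}$ will do. Every small enough $c$ works, because by Assumption 4 the measure in (\ref{const}) has a limit not exceeding $T$ as $c\downarrow0$. Put
$$
C\df[0,\Theta]^m,\qquad
\varkappa\df\big(c\,\bG(\Theta+h)^2\big)^m,\qquad
A(x)\df\frac m{\bG(1)}+\sum_{i=1}^m\frac1{\bF(x_i)} .
$$

\begin{theorem}\label{main}
Under Assumptions 1--4, the process $X_t$ has a unique stationary distribution $\law$. For every initial state $x$, every $N\in(0,k-1]$ and all $t>0$,
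$$
\|P_t(x,\cdot)-\law\|\le\frac K{t^N},\qquad
K\df4\Big(\frac{4k}\varkappa\Big)^{N}A(x)\,\E(\zeta+h)^{N+1}. \eqno{\triangleright}
$$
\end{theorem}

Assumptions 1--4 are in force in the rest of this section.

\subsection{One step of the multi-dimensional process $X_t$}

\begin{lemma}\label{over}
For all $y,y'\in C$ we have $\|P_h(y,\cdot)-P_h(y',\cdot)\|\le1-\varkappa$. \fin
\end{lemma}

\begin{proof}
Start from $y$ and consider the paths on which each flow $i$ renews exactly once in $(0,h]$, at distinct times $s_i\in(0,h)$. Such a path ends at $X_h=(h-s_1,\ldots,h-s_m)$. Its density in $(s_1,\ldots,s_m)$ is the product of the $m$ intensities at the renewals and of the factors (\ref{void}) for the $m+1$ stretches without renewals. Flow $i$ runs through the ages $(y_i,y_i+s_i]$ and $(0,h-s_i]$, and both ranges lie in $(0,\Theta+h]$. By Assumption 1, the density is therefore at least
\begin{equation}\label{dens}
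\bG(\Theta+h)^{2m}\prod_{i}\varphi(y_i+s_i).
\end{equation}
By (\ref{const}), the set $U_i\df\{s\in(0,h):\ \varphi(y_i+s)\ge c,\ \varphi(y_i'+s)\ge c\}$ has measure at least $h-2(T+1)=1$. So $P_h(y,\cdot)$ and $P_h(y',\cdot)$ both dominate $\varkappa$ times Lebesgue measure on $\prod_i(h-U_i)$, a set of volume at least $1$.
\end{proof}

Let $\sigma$ be the first time by which every flow has renewed. It is a.s.\ finite.

\begin{lemma}\label{step}
Let $u\ge0$, and let $\rho,\rho'$ be initial distributions with $\PP_\rho\{\sigma>u\}\le w$ and $\PP_{\rho'}\{\sigma>u\}\le w$. Then
$$
\|\rho P_{u+h}-\rho'P_{u+h}\|\le\Big(1-\frac\varkappa2\Big)\|\rho-\rho'\|+\varkappa w. \eqno{\triangleright}
$$
\end{lemma}

\begin{proof}
If $\sigma\le u$ and $X_u\notin C$, then $u>\Theta$ and some flow renews in $(0,u-\Theta]$ but not in $(u-\Theta,u]$. By Lemma \ref{lor} and (\ref{const}), this has probability at most $1/2$. Hence, for \emph{every} state $y$,
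$$
P_u(y,C)\ge\tfrac12-\PP_y\{\sigma>u\}.
$$
Take the Jordan decomposition $\rho-\rho'=\beta-\beta'$. Here $\beta\le\rho$, $\beta'\le\rho'$, and both have mass $d=\|\rho-\rho'\|$. Integrating the last inequality, we see that $\beta P_u$ and $\beta'P_u$ each give $C$ a mass of at least $d/2-w$. By Lemmas \ref{dob} and \ref{over}, $\|\beta P_{u+h}-\beta'P_{u+h}\|\le d-\varkappa(d/2-w)$.
\end{proof}

\subsection{Ergodicity and polynomial convergence of $X_t$}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $x$ and $N$, and put
$$
\law_t\df P_t(x,\cdot),\qquad D(t)\df\sup_{s\ge0}\|\law_t-\law_{t+s}\|,\qquad M\df A(x)\,\E(\zeta+h)^{N+1}\ge h^N .
$$
A flow that is silent in $(t,t+u]$ either renewed in $(0,t]$ or has $S_1>u$. So, by Lemma \ref{lor} and Markov's inequality, for all $t,u\ge0$,
$$
\PP_{\law_t}\{\sigma>u\}\le\frac{mR(u)}{\bG(1)}+\sum_{i=1}^m\frac{\bF(u)}{\bF(x_i)}\le A(x)R(u)\le\frac M{(u+h)^N}.
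$$
Lemma \ref{step} with $\rho=\law_t$, $\rho'=\law_{t+s}$ and $u=L-h$ now gives
\begin{equation}\label{rec}
D(t+L)\le\Big(1-\frac\varkappa2\Big)D(t)+\frac{\varkappa M}{L^N}\qquad(t\ge0,\ L\ge h).
\end{equation}

Put $\gamma\df\varkappa/(4k)$. Then $K=4M/\gamma^N$ and $(1-\gamma)^N\ge(1-\gamma)^k\ge1-\varkappa/4$. We claim that $D(t)\le K/t^N$ for all $t>0$. For $t\le h/\gamma$ this holds because $D\le1$. If $t>h/\gamma$ and the claim holds at $(1-\gamma)t$, then (\ref{rec}), applied at the time $(1-\gamma)t$ with $L=\gamma t$, yields
$$
D(t)\le\Big(\frac{1-\varkappa/2}{1-\varkappa/4}+\frac\varkappa4\Big)\frac K{t^N}\le\frac K{t^N},
$$
since $1-\varkappa/2\le(1-\varkappa/4)^2$. By induction on $n$, the claim holds for $t\le(1-\gamma)^{-n}h/\gamma$, and so for all $t$.

Thus $(\law_t)$ is Cauchy in total variation. Its limit $\law$ is a probability measure with $\|\law_t-\law\|\le D(t)\le K/t^N$. It is stationary, as $\law P_s=\lim_t\law_{t+s}=\law$. Finally, if two stationary distributions are at distance $d$, then Lemma \ref{step} with $u\to\infty$ gives $d\le(1-\varkappa/2)d$, so $d=0$. In particular, $\law$ does not depend on $x$.
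\end{proof}

\begin{remark}
The exponent $k-1$ cannot be raised under Assumptions 1--4. Take $m=1$, $J=\varnothing$ and $\varphi(a)=Q(a)=r/(1+a)$ with $r>k$. From $X_0=0$ we have $X_t\le t$, while the stationary age exceeds $t$ with probability $(1+t)^{1-r}$. Here $r$ may be arbitrarily close to $k$. \fin
\end{remark}

\begin{remark}
The proof needed no estimate of $\law$, but one follows afterwards:
$$
\law\{x:\ x_i>s\}\le\int_s^\infty\bF(a)\,da\Big/\int_0^\infty\bG(a)\,da
$$
(cf.\ \cite[Remark 8]{Z}, where the numerator is printed as an integral over $(0,s)$). Indeed, start from zero and put $S_0=0$. The time in $[0,t]$ during which flow $i$ is older than $s$ is at most $\sum_{n:\,S_n\le t}(\zeta_n-s)_+$. By (\ref{sand}), its mean is at most $H(t)\int_s^\infty\bF(a)\,da$, where $H(t)=\sum_{n\ge0}\PP\{\chi_0+\cdots+\chi_{n-1}\le t\}$. Divide by $t$, and use Theorem \ref{main} and the elementary renewal theorem $H(t)/t\to1/\E\chi_0$. \fin
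\end{remark}

\section{Application to a reliability system}

Consider $m$ restorable elements; the system of \cite[Section 5]{Z} has $m=2$. Element $i$ has a mode $e_i$ ($0$ for work, $1$ for repair) and has spent time $x_i$ in that mode. It switches mode with intensity $\lambda_i(e,x)$. This is the process of Definition \ref{proc}, with $e_i$ changing at each renewal of flow $i$. Let $\varkappa'$ be defined as $\varkappa$, with $\Theta+h$ in place of $\Theta$ and with $c$ chosen accordingly.

\begin{corollary}
Let $\varphi(x_i)\le\lambda_i(e,x)\le Q(x_i)$ for all $i,e,x$, and let Assumptions 2--4 hold. Then the conclusion of Theorem \ref{main} holds for the process of modes and ages, with $2h$ and $\varkappa\varkappa'$ in place of $h$ and $\varkappa$ in the formula for $K$. \fin
\end{corollary}

\begin{proof}
The modes affect only Lemma \ref{over}, and its proof remains valid for two states with equal modes. Start from any state with ages in $C$. Consider the paths on which, during $(0,h]$, each element under repair switches once and the others do not switch. The bound (\ref{dens}), with the product over the switching elements, shows that these paths have probability at least $\varkappa$. They end in $\{0\}^m\times[0,\Theta+h]^m$, and on this set Lemma \ref{over} holds with $\varkappa'$. By Lemma \ref{dob}, the distributions at time $2h$ from any two states with ages in $C$ are at distance at most $1-\varkappa\varkappa'$. This replaces Lemma \ref{over}, and the rest of the proof is unchanged.
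\end{proof}

\section{Conclusion}

Under Assumptions 1--4, two estimates about the model suffice: a bound for the probability of a long silence, and a bound for the common part of two transition probabilities on a cube. They give inequality (\ref{rec}), which contains both the existence of the limit and the rate $t^{-(k-1)}$. The constant $K$ is explicit, but it grows at least exponentially with $m$, and we have not tried to optimize it.

\end{document}
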